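# Priors for Which the Bayes Estimate from Grouped Data Is Always a Histogram

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study random probabilities on the line whose predictive distribution, given data grouped into arbitrary class intervals, is proportional to the prior mean inside each class. Species sampling priors have this property. Assuming that the prior mean is diffuse, we show that the full class is much larger. Each member is determined by a partially exchangeable random partition, through an explicit formula, and is a species sampling prior exactly when that partition is exchangeable. Every stick-breaking scheme with independent and identically distributed factors occurs, and these schemes give precisely the members that are neutral to the right. We obtain closed forms for finite-dimensional and predictive distributions, and construct a dense subclass from free parameters. We also prove that the continuous part of a realization lies below every one of its histograms.

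*AMS (2000) subject classification.* Primary 62F15; secondary 60G09, 60G57.

*Keywords and phrases.* Grouped data, harness, neutral to the right process, partially exchangeable partition, species sampling.

## 1 Introduction

This paper concerns exchangeable real observations whose predictive distribution, given data grouped into class intervals, is a histogram. The prediction assigns some probability to each class and spreads it inside the class according to a fixed measure $\alpha$, whichever classes are chosen. Sangalli (2006, Proposition 4.1) established this form for conditioned *normalized random measures with independent increments* (NRMI) with a homogeneous intensity. Every species sampling prior shares it. We ask which other priors do, and call the members of the resulting class *histogram priors*.

If the classes may be arbitrary Borel sets and $\alpha$ is diffuse, the answer follows from Hansen and Pitman (2000): there are no others. Fortini and Petrone (2024) review such predictive characterizations, and Bassetti and Ladelli (2019) study species sampling when $\alpha$ has atoms. When the classes are intervals, the property says that the random distribution function is an increasing *harness* in the sense of Hammersley (1967); see also Mansuy and Yor (2005). Harnesses without exchangeable increments are known from the theory of quadratic harnesses (Bryc, Matysiak and Wesołowski, 2007), where the conditional variances are prescribed. We have not found a study of the increasing ones as a class.

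For diffuse $\alpha$, we show that passing from Borel sets to intervals replaces exchangeable partitions by the partially exchangeable partitions of Pitman (1995). The laws of $n$ observations then form a set of affine dimension $2^{n-1}-1$, whereas species sampling gives less than the number of integer partitions of $n$. Every probability on $[0,1]$, used as the common law of independent stick-breaking factors, yields a histogram prior. These are exactly the histogram priors that are *neutral to the right* (Doksum, 1974). Apart from two degenerate cases, the Dirichlet processes are the only species sampling priors among them. Not every partially exchangeable partition occurs. We describe those that do by explicit inequalities, which we have not reduced to a simpler criterion, and we generate a dense subclass without constraints.

Two ingredients have appeared elsewhere. Mai, Schenk and Scherer (2016) study the product form of the joint survival function under a neutral to the right prior. The one-dimensional marginals of our example belong to a family of laws considered by Bertoin and Yor (2001) and Berg (2005).

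Section 2 gives the definitions. Sections 3 and 4 describe the law of the observations and the predictive distributions. Section 5 treats the neutral to the right case, and Section 6 deals with realizations and hierarchical models. The proofs are collected in the Appendix.

## 2 Preliminaries

Let $\tau$ be a random probability on $\mathbb R$ with mean $\alpha$, and let $X_1,X_2,\ldots$ be conditionally i.i.d. with law $\tau$. We call $\tau$ a *histogram prior* if, for every partition of $\mathbb R$ into intervals $A_1,\ldots,A_q$ and every Borel set $B$,

$$E[\tau(B)\mid \tau(A_1),\ldots,\tau(A_q)]=\sum_{j}\frac{\alpha(A_j\cap B)}{\alpha(A_j)}\,\tau(A_j), \tag{2.1}$$

where null classes are omitted. Multiplying by monomials in the $\tau(A_j)$ shows that (2.1) is equivalent to

$$P\{X_{n+1}\in B\mid C\}=\sum_{j}\frac{\alpha(A_j\cap B)}{\alpha(A_j)}\,P\{X_{n+1}\in A_j\mid C\} \tag{2.2}$$

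for all $n\ge 0$ and all non-null events $C$ that specify the classes of $X_1,\ldots,X_n$. This is the rule found by Sangalli.

Monotone maps send histogram priors to histogram priors. By using the distribution and quantile functions of $\alpha$, the case of a diffuse $\alpha$ reduces to the uniform one. **From now on, $\alpha$ is Lebesgue measure on $[0,1]$.** The quantile map also carries our constructions to any $\alpha$ with atoms, but the converse statements are claimed only for diffuse $\alpha$.

Set $Y(t):=\tau(t,1]$. Taking $(s,u]$ as one class and refining the others, we see that (2.1) is equivalent to the harness property

$$E[Y(t)\mid Y(r),\ r\notin(s,u)]=\frac{(u-t)Y(s)+(t-s)Y(u)}{u-s}\qquad (s<t<u). \tag{2.3}$$

A *species sampling prior* has the form $\sum_j w_j\delta_{Z_j}+(1-\sum_j w_j)\alpha$, where the $Z_j$ are i.i.d. with law $\alpha$ and independent of the random weights. It satisfies (2.1), as one sees by conditioning on the weights and on the class of each $Z_j$.

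For a composition $\mathbf n=(n_1,\ldots,n_k)$ of $n$, put $N_i:=n_{i+1}+\cdots+n_k$, and let $\mathbf n+e_i$ be obtained by increasing $n_i$ by one. We use the convention $0^0=1$ and the following two results.

*Pitman (1995).* A nonnegative function $p$ on compositions satisfies

$$p(1)=1,\qquad p(\mathbf n)=\sum_{i=1}^k p(\mathbf n+e_i)+p(n_1,\ldots,n_k,1) \tag{2.4}$$

if and only if, for some sequence $W=(W_1,W_2,\ldots)$ of $[0,1]$-valued random variables,

$$p(\mathbf n)=p_W(\mathbf n):=E\prod_{i=1}^k W_i^{n_i-1}(1-W_i)^{N_i}.$$

The function $p$ determines the joint law of the weights $P_j:=W_j\prod_{i<j}(1-W_i)$. It is the probability function of a *partially exchangeable partition*. It is symmetric exactly when it is the exchangeable partition probability function of a species sampling prior.

*Hansen and Pitman (2000).* Suppose that, for every $n$, the conditional law of $X_{n+1}$ given $X_1,\ldots,X_n$ is a combination of $\delta_{X_1},\ldots,\delta_{X_n}$ and $\alpha$, with measurable nonnegative coefficients. Then $\tau$ is a species sampling prior.

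## 3 Finite-Dimensional Distributions

Let $z_1,z_2,\ldots$ be indeterminates, and set $z_0:=1$. Denote by $\mathcal A_n$ the span of the $2^{n-1}$ square-free monomials in $z_1,\ldots,z_{n-1}$, and let $\mathcal A:=\cup_n\mathcal A_n$. For $m\ge1$ and $N\ge0$, define

$$D_{m,N}(t):=\sum_{r=0}^{m-1}(-1)^r\binom{m-1}{r}z_{N+r}\prod_{\substack{0\le j<m\\ j\ne r}}(1-tz_{N+j}).$$

In particular, $D_{1,N}=z_N$, $D_{2,N}=z_N-z_{N+1}$, and

$$D_{3,N}(t)=z_N-2z_{N+1}+z_{N+2}+t\,(z_Nz_{N+1}-2z_Nz_{N+2}+z_{N+1}z_{N+2}).$$

**Lemma 3.1.** *The random probability $\tau$ is a histogram prior if and only if there is a linear functional $L$ on $\mathcal A$, with $L(1)=1$, such that for every $n$*

$$P\{X_1>t_1,\ldots,X_n>t_n\}=L\Big[\prod_{i=1}^n(1-t_iz_{n-i})\Big]\qquad(0\le t_1\le\cdots\le t_n\le1). \tag{3.1}$$

*In this case, split $\{1,\ldots,n\}$ into blocks of sizes $n_1,\ldots,n_k$. The probability that the observations of the $i$-th block share a value in $dx_i$, for each $i$, has on $\{x_1<\cdots<x_k\}$ the polynomial density*

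$$M(\mathbf n;x):=L\Big[\prod_{i=1}^k D_{n_i,N_i}(x_i)\Big]. \tag{3.2}$$

We now introduce the example that will accompany the general results. Let $\sigma$ be any probability on $[0,1]$, and let $W_1,W_2,\ldots$ be i.i.d. with law $\sigma$. Set

$$b_j:=E(1-W_1)^j,\qquad U_t(dy):=\sum_{k\ge1}t^{k-1}\,P\Big\{\prod_{i=1}^k(1-W_i)\in dy\Big\}\qquad(0\le t<1).$$

Let $(s_i,y_i)$ be the points of a Poisson process on $[0,1)^2$ with intensity $ds\,U_s(dy)/(1-y)$, and put

$$Y(t):=\exp\Big\{-\int_0^tU_s(\{1\})\,ds\Big\}\prod_{s_i\le t}y_i . \tag{3.3}$$

**Lemma 3.2.** *For every $\sigma$, (3.3) is the survival function of a histogram prior $\tau_\sigma$, which is neutral to the right. Its functional is evaluation at $z_j=b_j$, so that*

$$P\{X_1>t_1,\ldots,X_n>t_n\}=\prod_{i=1}^n(1-t_ib_{n-i})\qquad(t_1\le\cdots\le t_n).$$

For a sequence $W$ with an arbitrary joint law, define

$$L_W(z_{j_1}\cdots z_{j_r}):=E\prod_{i=1}^r(1-W_i)^{j_i}\qquad(j_1>\cdots>j_r\ge0).$$

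This expectation is a mixed moment of the variables $1-P_1-\cdots-P_i$. Hence $L_W$ depends only on the law of $(P_j)$.

**Proposition 3.1.**

*(i) Every histogram prior has $L=L_W$ for some sequence $W$. Explicitly, for $t_1\le\cdots\le t_n$,*

$$P\{X_1>t_1,\ldots,X_n>t_n\}=\sum_{r=0}^n(-1)^r\sum_{i_1<\cdots<i_r}t_{i_1}\cdots t_{i_r}\,E\prod_{l=1}^r(1-W_l)^{n-i_l}.$$

*Moreover, $p_W(\mathbf n)=M(\mathbf n;0)$, and the laws of $\tau$ and of $(P_j)$ determine each other.*

*(ii) A sequence $W$ arises in this way if and only if $L_W[\prod_iD_{n_i,N_i}(x_i)]\ge0$ for all $\mathbf n$ and all $0\le x_1\le\cdots\le x_k\le1$. Every i.i.d. sequence arises.*

*(iii) A histogram prior is a species sampling prior if and only if $p_W$ is symmetric.*

*(iv) Under any histogram prior, the law of $(X_1,\ldots,X_n)$ is a finite affine combination of its laws under the priors $\tau_\sigma$. The set of all these laws has affine dimension $2^{n-1}-1$.*

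The condition in (ii) is a real restriction. For instance, $W_1=1/3$ and $W_2=1$ would give $M(3;x)=(1-2x)/9$. Nevertheless, the whole class can be generated from free parameters and passages to the limit.

**Proposition 3.2.** *Fix $n$, and choose numbers $\delta(\mathbf n)\ge0$, not all zero, one for each composition of $n$. There is exactly one exchangeable probability on $[0,1]^n$ of the form (3.1) for which the minima*

$$\min\{M(\mathbf n;x):\ 0\le x_1\le\cdots\le x_k\le1\}$$

*are a common positive multiple of the numbers $\delta(\mathbf n)$. It is computed by a finite recursion. The empirical measure of a vector with this law is a histogram prior, and the histogram priors are exactly the limits in distribution of such empirical measures.*

## 4 Predictive Distributions

Suppose that $X_1,\ldots,X_n$ take the distinct values $x_1<\cdots<x_k$, with multiplicities $\mathbf n$. Set $x_0:=0$ and $x_{k+1}:=1$, and call $(x_g,x_{g+1})$ the $g$-th *gap*. Let $\mathbf n^{(g)}$ and $x^{(g)}$ be obtained by inserting a part equal to $1$, and a point of this gap, after the $g$-th entry.

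**Proposition 4.1.** *The random probability $\tau$ is a histogram prior if and only if, for every $n$, the predictive distribution is almost surely a multiple of $\alpha$ on each gap. In this case it has*

$$\text{mass }\ \frac{M(\mathbf n+e_g;x)}{M(\mathbf n;x)}\ \text{ at }x_g,\qquad \text{density }\ \frac{M(\mathbf n^{(g)};x^{(g)})}{M(\mathbf n;x)}\ \text{ on the }g\text{-th gap}.$$

Thus the rule of Hansen and Pitman is relaxed only by letting the multiple of $\alpha$ change from one gap to the next. The following corollary shows two ways in which this freedom is lost. Its second part explains the homogeneity assumption in Sangalli's result, for unconditioned NRMI's.

**Corollary 4.1.**

*(i) If (2.1) holds for interval partitions, and also whenever one class is a union of two intervals, then $\tau$ is a species sampling prior.*

*(ii) An NRMI with mean $\alpha$ is a histogram prior if and only if its intensity has the form $\nu(dx\,ds)=\alpha(dx)\rho(ds)$.*

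Let us continue the example. Write $d_{m,N}$ for the value of $D_{m,N}$ at $z_j=b_j$, and set $N_0:=n$. Under $\tau_\sigma$, the predictive mass at $x_g$ and the predictive density on the $g$-th gap are, respectively,

$$\frac{d_{n_g+1,N_g}(x_g)}{d_{n_g,N_g}(x_g)}\prod_{i<g}\frac{d_{n_i,N_i+1}(x_i)}{d_{n_i,N_i}(x_i)}
\qquad\text{and}\qquad
b_{N_g}\prod_{i\le g}\frac{d_{n_i,N_i+1}(x_i)}{d_{n_i,N_i}(x_i)}. \tag{4.1}$$

For instance, let $W_j\equiv1-q$ with $0<q<1$, so that $b_j=q^j$. Given $X_1=X_2=x$, the next observation equals $x$ with probability $(1-q)(1+qx)$. It has density $q^2$ to the left of $x$ and density $q$ to the right.

## 5 The Neutral to the Right Case

Recall that $\tau$ is neutral to the right if, for all $t_1<\cdots<t_k$, the vector $(Y(t_i))_i$ is distributed as $(V_1\cdots V_i)_i$ for some independent $[0,1]$-valued $V_1,\ldots,V_k$.

**Proposition 5.1.** *The map $\sigma\mapsto\tau_\sigma$ is a bijection between the probabilities on $[0,1]$ and the laws of the histogram priors that are neutral to the right. The prior $\tau_\sigma$ is a species sampling prior only in the following cases:*

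- *$\sigma=\mathrm{Beta}(1,\theta)$, which gives the Dirichlet process with parameter $\theta\alpha$;*
- *$\sigma=\delta_0$, which gives $\tau=\alpha$;*
- *$\sigma=\delta_1$, which gives a unit mass at a uniform point.*

In view of Proposition 3.1(iii), the second assertion agrees with McCloskey's characterization of the $\mathrm{Beta}(1,\theta)$ factors; see Pitman (1996).

Formula (4.1) becomes very simple when there are no ties.

**Corollary 5.1.** *Let $\sigma\ne\delta_1$. If $X_1,\ldots,X_n$ are distinct and $N$ of them exceed $t$, then under $\tau_\sigma$*

$$P\{X_{n+1}>t\mid X_1,\ldots,X_n\}=\frac{b_n}{b_N}-t\,b_n . \tag{5.1}$$

*Under i.i.d. sampling from $P_0$, the right side converges almost surely to $P_0(t,1]$, for every $t$ and every diffuse $P_0$ on $[0,1]$, if and only if $(b_n)$ is regularly varying with index $-1$.*

The last condition holds whenever $\sigma$ has a density with a finite positive limit at $0$. For general consistency results on neutral to the right priors, see Kim and Lee (2001).

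## 6 Realizations and Hierarchical Models

Denote by $\tau_c$ the continuous part of $\tau$, that is, $\tau$ with its atoms removed.

**Proposition 6.1.** *Let $\tau$ be a histogram prior. With probability one, simultaneously for all nondegenerate intervals $I\subseteq[0,1]$,*

$$\tau_c\le\frac{\tau(I)}{\alpha(I)}\,\alpha\quad\text{on } I .$$

*In particular, $\tau_c\le\alpha$, and $\tau$ is a multiple of $\alpha$ on every interval in which it has no atom.*

Hence a kernel mixture $\int K(\cdot,x)\,\varphi(dx)$ with diffuse $K(\cdot,x)$, such as those covered by Section 6 of Sangalli (2006), is a histogram prior only if it equals its mean almost surely.

The density of $\tau_c$ need not be constant. For $\sigma=b\delta_0+(1-b)\delta_1$ with $0<b<1$, formula (3.3) gives

$$\tau_\sigma=b\,\alpha|_{[0,Z]}+(1-bZ)\,\delta_Z,\qquad P\{Z>t\}=\frac{1-t}{1-bt}.$$

Hierarchies obtained by randomizing the base measure, on the other hand, stay within the class.

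**Proposition 6.2.** *If $F$ and $G$ are the distribution functions of independent histogram priors, then $F\circ G$ is the distribution function of a histogram prior.*

## Appendix

**Proof of Lemma 3.1.** Let $S_n(t_1,\ldots,t_n):=E\prod_iY(t_i)$, which is the left side of (3.1). This function is Lipschitz, because each $X_i$ is uniform.

Assume (2.3). Then $S_n$ is affine in $t_i$ on $[t_{i-1},t_{i+1}]$, where $t_0=0$ and $t_{n+1}=1$. On every box contained in $\{0<t_1<\cdots<t_n<1\}$, it is therefore a polynomial of degree at most one in each variable. This set is connected, so a single polynomial serves on all of it, and also on its closure:

$$S_n=\sum_{J\subseteq\{0,\ldots,n-1\}}c_n(J)\prod_{j\in J}(-t_{n-j}).$$

Setting $t_1=0$ shows that $c_n(J)=c(J)$ does not depend on $n$. Setting $t_n=1$ gives $c(J\cup\{0\})=c(J)$, and $c(\emptyset)=1$. Thus $L(\prod_{j\in J}z_j):=c(J)$ satisfies (3.1).

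Conversely, (3.1) implies that $Y(t)$ minus the right side of (2.3) is orthogonal to every product of variables $Y(r)$ with $r\notin(s,u)$. These variables are bounded, so (2.3) follows.

For (3.2), take disjoint intervals $I_i=(s_i,u_i]$ in increasing order. The binomial theorem and (3.1) give

$$E\prod_i\tau(I_i)^{n_i}=L\Big[\prod_i\Lambda_{n_i,N_i}(s_i,u_i)\Big],$$

where

$$\Lambda_{m,N}(s,u):=\sum_{r=0}^m(-1)^r\binom mr\prod_{j=0}^{r-1}(1-uz_{N+j})\prod_{j=r}^{m-1}(1-sz_{N+j}).$$

We have $\Lambda_{m,N}(s,s)=0$. Differentiating in $u$, and using $\sum_{r>j}(-1)^{r}\binom mr=(-1)^{j+1}\binom{m-1}{j}$, we obtain

$$\Lambda_{m,N}(s,u)=(u-s)D_{m,N}(s)+O((u-s)^2).$$

Now subdivide each $I_i$ dyadically. Consider the event that, for each $i$, the $i$-th block falls in a single subinterval of $I_i$. As the mesh tends to zero, it decreases to the event that each block shares a value in its interval. Its probability is a Riemann sum of (3.2) over $I_1\times\cdots\times I_k$, up to a vanishing error. □

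**Proof of Lemma 3.2.** The measure $U_s$ has total mass $1/(1-s)$. Hence $\sum_{s_i\le t}(1-y_i)$ has finite mean for $t<1$, and $Y$ is nonincreasing and right-continuous. Moreover,

$$\int y^j\,U_s(dy)=\sum_{k\ge1}s^{k-1}b_j^k=\frac{b_j}{1-sb_j}.$$

Since $(1-y^n)/(1-y)=\sum_{j<n}y^j$, Campbell's formula yields

$$m_n(t):=EY(t)^n=\exp\Big\{-\int_0^t\sum_{j<n}\frac{b_j}{1-sb_j}\,ds\Big\}=\prod_{j<n}(1-tb_j).$$

In particular $EY(t)=1-t$, so $Y$ is the survival function of a random probability with mean $\alpha$. This random probability is neutral to the right by the independence properties of the Poisson process.

For any neutral to the right prior with mean $\alpha$, and $0=t_0\le t_1\le\cdots\le t_n<1$,

$$E\prod_{i=1}^nY(t_i)=\prod_{i=1}^n\frac{m_{n-i+1}(t_i)}{m_{n-i+1}(t_{i-1})}=\prod_{i=1}^n\frac{m_{n-i+1}(t_i)}{m_{n-i}(t_i)}. \tag{A.1}$$

Here the right side equals $\prod_i(1-t_ib_{n-i})$, and Lemma 3.1 applies. □

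The next two proofs rely on two facts of linear algebra.

*(a) Evaluations span the dual of $\mathcal A_n$.* As $\sigma$ varies, the vectors $(b_1,\ldots,b_{n-1})$ fill a convex set that lies in no hyperplane. This set has nonempty interior, so a polynomial vanishing on it is zero. Hence every linear functional $L$ on $\mathcal A_n$ is a finite linear combination of evaluations at such vectors.

Form the same combination of the laws of $(X_1,\ldots,X_n)$ under the corresponding priors $\tau_\sigma$. The result is an exchangeable signed measure $Q_L$, with total mass $L(1)$, survival function (3.1) and densities (3.2). The measure $Q_L$ and the functional $L$ determine each other. The sets on which these densities live cover $[0,1]^n$, so $Q_L\ge0$ if and only if all the densities are nonnegative.

*(b) A triangular basis.* Put

$$\Pi_{\mathbf n}:=\prod_{i=1}^kD_{n_i,N_i}(0)=\prod_{i=1}^k\sum_{r=0}^{n_i-1}(-1)^r\binom{n_i-1}{r}z_{N_i+r}.$$

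This is $z_{N_1}\cdots z_{N_{k-1}}$ plus monomials with a strictly larger sum of indices. The map $\mathbf n\mapsto\{N_1,\ldots,N_{k-1}\}$ is a bijection from the compositions of $n$ onto the subsets of $\{1,\ldots,n-1\}$. Hence the $\Pi_{\mathbf n}$ form a basis of $\mathcal A_n$.

The factors of $\Pi_{\mathbf n}$ involve disjoint ranges of indices, in decreasing order. The binomial theorem therefore gives

$$L_W(\Pi_{\mathbf n})=p_W(\mathbf n). \tag{A.2}$$

**Proof of Proposition 3.1.** (i) Let $p(\mathbf n):=L(\Pi_{\mathbf n})=M(\mathbf n;0)$. By continuity of the densities, $p\ge0$, and clearly $p(1)=1$.

The polynomial $\Pi_{\mathbf n}-\sum_i\Pi_{\mathbf n+e_i}-\Pi_{(n_1,\ldots,n_k,1)}$ vanishes at every $(b_j)$. This follows from (A.2) and (2.4), applied to i.i.d. sequences $W$. By (a) the polynomial is zero, so $p$ satisfies (2.4).

Pitman's theorem now gives $p=p_W$ for some $W$. By (A.2), $L$ and $L_W$ agree on a basis of each $\mathcal A_n$, so they coincide. Finally, the law of $\tau$, the functional $L$, the function $p$ and the law of $(P_j)$ determine one another.

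(ii) Necessity follows from Lemma 3.1. For sufficiency, (a) provides for each $n$ an exchangeable probability on $[0,1]^n$ satisfying (3.1) with $L=L_W$. Setting $t_1=0$ shows that these probabilities are consistent. De Finetti's theorem and Lemma 3.1 then give a histogram prior. For i.i.d. sequences, $L_W$ is evaluation at $(b_j)$, and Lemma 3.2 applies.

(iii) Under a species sampling prior with exchangeable partition probability function $p$, we have $M(\mathbf n;x)=p(\mathbf n)$. Thus $p_W=p$ is symmetric. Conversely, if $p_W$ is symmetric, it belongs to a species sampling prior. That prior is a histogram prior with the same $p_W$, and by (i) it has the law of $\tau$.

(iv) The first claim follows from (a), since $L(1)=1$ forces the coefficients to sum to one. The evaluations therefore span, in the affine sense, the hyperplane $\{L:L(1)=1\}$, which has dimension $2^{n-1}-1$. □

**Proof of Proposition 3.2.** If $\mathbf m$ has more than $k$ parts, every monomial of $\Pi_{\mathbf m}$ has degree at least $k$ in $z_1,z_2,\ldots$. By (b) and a count of dimensions, these $\Pi_{\mathbf m}$ span all the monomials of $\mathcal A_n$ of degree at least $k$.

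If $\mathbf n$ has $k$ parts, then $\prod_iD_{n_i,N_i}(x_i)-\Pi_{\mathbf n}$ contains only such monomials. Indeed, each of its terms has at least $k+1$ distinct factors $z_j$, and at most one of them is $z_0$. Writing $p(\mathbf m):=L(\Pi_{\mathbf m})$, we get

$$M(\mathbf n;x)=p(\mathbf n)+\sum_{\mathbf m\text{ with more than }k\text{ parts}}c_{\mathbf n,\mathbf m}(x)\,p(\mathbf m),$$

with polynomials $c_{\mathbf n,\mathbf m}$ that do not depend on $L$.

Proceed in decreasing order of $k$. The equations $\min_xM(\mathbf n;x)=\delta(\mathbf n)$ determine the numbers $p(\mathbf n)$, and hence $L$. The solution is positively homogeneous in $\delta$, and it is zero only for $\delta=0$. By (a), $Q_L$ is a nonzero nonnegative measure. Normalizing it proves the first claim.

Let $(X_1,\ldots,X_n)$ have this law, with empirical measure $\tau_n$. Fix $s<t<u$ and set

$$\xi_i:=1\{s<X_i\le t\}-\frac{t-s}{u-s}\,1\{s<X_i\le u\}.$$

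By (3.1), $\xi_1$ is orthogonal to $\prod_{i\ge2}1\{X_i>r_i\}$ whenever all $r_i\notin(s,u)$. It is thus orthogonal to every function of the classes of $X_2,\ldots,X_n$, for any interval partition having $(s,u]$ as a class. On $\{\xi_1\ne0\}$, the class counts of the whole vector are such a function. Hence $\xi_1$, and likewise each $\xi_i$, has conditional mean zero given the class counts. Averaging over $i$ gives (2.1) for $\tau_n$.

Every histogram prior is the almost sure weak limit of the empirical measures of its samples, and these samples satisfy (3.1). Conversely, a limit in distribution of histogram priors has mean $\alpha$. It therefore has no fixed atoms, so the functions $S_n$ converge and the form (3.1) is preserved. □

**Proof of Proposition 4.1.** For a histogram prior, the stated formulas are ratios of the densities (3.2). Since $D_{1,N}$ does not depend on $t$, the predictive density is constant on each gap.

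Conversely, let $A_1,\ldots,A_q$ be an interval partition, labelled in any order, and let $B\subseteq A_1$. If none of $X_1,\ldots,X_n$ falls in $A_1$, then the interior of $A_1$ lies in one gap. The hypothesis therefore gives

$$E\Big[\tau(B)\prod_{j\ge2}\tau(A_j)^{n_j}\Big]=\frac{\alpha(B)}{\alpha(A_1)}\,E\Big[\tau(A_1)\prod_{j\ge2}\tau(A_j)^{n_j}\Big].$$

Since $\tau(A_1)=1-\sum_{j\ge2}\tau(A_j)$, this proves (2.1). □

**Proof of Corollary 4.1.** (i) Apply (2.2) with a class $I\cup I'$, where $I$ and $I'$ are disjoint intervals with rational endpoints, and refine the other classes. For almost every sample avoiding $I\cup I'$, the predictive probabilities of $I$ and $I'$ are proportional to their lengths. Hence the predictive density is the same on all gaps, and the theorem of Hansen and Pitman applies.

(ii) Sufficiency is Proposition 4.1 of Sangalli (2006). For necessity, let $\phi$ be the Laplace transform of the total mass, and let $\kappa_i(u;A):=\int_{A\times\mathbb R^+}s^ie^{-us}\,\nu(dx\,ds)$. Corollary 5.1 of that paper gives $\alpha(A)=\int_0^\infty\phi(u)\kappa_1(u;A)\,du$ and

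$$P\{X_1\in A,X_2\in B\}=\int_0^\infty u\,\phi(u)\big[\kappa_2(u;A\cap B)+\kappa_1(u;A)\kappa_1(u;B)\big]\,du .$$

Since $\alpha$ is diffuse, so is $\kappa_1(u;\cdot)$. The second term is therefore the off-diagonal part of the law of $(X_1,X_2)$. By (3.2), it equals $L(z_1)\alpha(A)\alpha(B)$. Expanding the square, we find

$$\int_0^\infty u\,\phi(u)\big[\kappa_1(u;A)-\alpha(A)\,\kappa_1(u;[0,1])\big]^2du=0 .$$

Uniqueness of Laplace transforms yields $\nu(A\times ds)=\alpha(A)\,\nu([0,1]\times ds)$. □

**Proof of Proposition 5.1.** Let $\tau$ be a neutral to the right histogram prior, and let $m_j(t):=EY(t)^j$. Comparing (A.1) with (3.1) shows that $m_{j+1}/m_j$ is affine on $[0,1)$. Write it as $1-tb_j$. As $m_j(t)\to1$ for $t\downarrow0$,

$$b_j=\lim_{t\downarrow0}\frac{m_j(t)-m_{j+1}(t)}{t}=\lim_{t\downarrow0}E\Big[\frac{1-Y(t)}{t}\,Y(t)^j\Big].$$

The weight $(1-Y(t))/t$ is nonnegative and has mean one. Thus $(b_j)$ is a limit of moment sequences of probabilities on $[0,1]$. It follows that $b_j=\int(1-w)^j\sigma(dw)$ for a unique $\sigma$. By (A.1), $\tau$ has the law of $\tau_\sigma$.

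Suppose that $\tau_\sigma$ is a species sampling prior and $\sigma\ne\delta_1$, so that every $b_j$ is positive. For the composition $(3,1,\ldots,1)$ with $N$ ones, the density is $d_{3,N}(x_1)\,b_0\cdots b_{N-1}$, and it must not depend on $x_1$. The formula for $D_{3,N}$ gives

$$\frac1{b_{N+2}}-\frac2{b_{N+1}}+\frac1{b_N}=0\qquad(N\ge0).$$

Hence either $b_j\equiv1$, or $b_j=\theta/(\theta+j)$ for some $\theta>0$. In the second case $\sigma=\mathrm{Beta}(1,\theta)$, and $m_n(t)=\prod_{j<n}(\theta(1-t)+j)/(\theta+j)$. These are the moments for the Dirichlet process, which is neutral to the right, so (A.1) identifies the two laws. The cases $\sigma=\delta_0$ and $\sigma=\delta_1$ are immediate. □

**Proof of Corollary 5.1.** When all $n_i=1$, the products in (4.1) telescope. The predictive density is $b_n$ on every gap, and the mass at $x_g$ is $b_n(1/b_{N_g+1}-1/b_{N_g})$. Summing over $(t,1]$ gives (5.1).

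Under $P_0$, we have $N/n\to P_0(t,1]$ almost surely. If $(b_n)$ is regularly varying with index $-1$, then $b_n\to0$, and monotonicity gives $b_n/b_N\to P_0(t,1]$.

Conversely, assume the convergence. If $b_n\downarrow b_\infty>0$, the limit of (5.1) is $1-tb_\infty$ for every $P_0$ with $P_0(t,1]>0$, which is impossible. Hence $b_n\to0$. Taking $P_0=\alpha$, we obtain for each $s\in(0,1)$ a sequence $N_n\sim sn$ with $b_n/b_{N_n}\to s$. Using neighbouring values of $s$ and monotonicity, we conclude that $b_n/b_{\lfloor sn\rfloor}\to s$. This is regular variation with index $-1$. □

**Proof of Proposition 6.1.** We use the past–future decomposition of a harness, as in Mansuy and Yor (2005). Let $F=1-Y$, and fix $u\in(0,1]$. For $t<u$, let $\mathcal G_t$ be the usual augmentation of the filtration generated by $F(r)$, for $r\le t$ and $r\ge u$.

By (2.3), both

$$Z_t:=\frac{\tau(t,u]}{u-t}\qquad\text{and}\qquad F(t)-\int_0^tZ_r\,dr$$

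are right-continuous martingales on $[0,u)$. Thus $\int_0^tZ_r\,dr$ is the compensator of $F$.

Write $F=F_c+F_d$ for the continuous and jump parts, which are adapted and increasing. The process $F_c$ is its own compensator, and the compensator of $F_d$ is increasing. By uniqueness of compensators, $\int_0^tZ_r\,dr-F_c(t)$ is increasing. Hence $\tau_c$ has a density $f$, and

$$(u-t)f(t)\le\tau(t,u]\qquad\text{for almost every }t<u .$$

The reflection of a histogram prior is again one. So, for each fixed $s$, we also have $(t-s)f(t)\le\tau(s,t]$ for almost every $t>s$. Adding the two inequalities, we get $(u-s)f\le\tau(s,u]$ almost everywhere on $(s,u)$. With probability one, this holds for all rational $s<u$. Approximating $I$ from within proves the bound.

If $\tau$ has no atom in $I$, then $f$ is bounded on $I$ by its own average over $I$. It is therefore constant there. □

**Proof of Proposition 6.2.** The function $H:=F\circ G$ is a distribution function, and $EH(t)=t$. Let $\Psi$ be a bounded function of the values $H(r)$, $r\notin(s,u)$. Apply (2.3) first to $F$, conditionally on $G$, and then to $G$, conditionally on $F$. With $0/0:=0$, this gives

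$$E\big[\Psi\,(H(t)-H(s))\big]=E\Big[\Psi\,\frac{G(t)-G(s)}{G(u)-G(s)}\,(H(u)-H(s))\Big]=\frac{t-s}{u-s}\,E\big[\Psi\,(H(u)-H(s))\big],$$

which is (2.3) for $H$. □
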